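# The Cost of Estimating the Best Arm in the Generalized Neyman Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Generalized Neyman Allocation (GNA) reserves a special share of the budget for the best arm, and it is run with the empirical leader in that role. This study asks how much the substitution lowers the exponent of the probability of misidentification when the gaps are small. With $K$ arms and a common variance, GNA is an $\varepsilon$-greedy rule that allocates the leader $s=\sqrt{K-1}$ times as often as each other arm. We compute the exact worst-case exponent of this rule with sample means, for every $K\ge3$ and $s\ge1$. Estimating the best arm is free if and only if $s\le2$, and the best ratio grows like $K^{2/3}$ rather than $\sqrt K$. With the augmented inverse probability weighting estimator, GNA attains the exponent claimed by Kato (2024) if and only if $K\le6$, and it loses exactly one quarter of that exponent as $K\to\infty$.

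**Keywords:** best-arm identification, Neyman allocation, $\varepsilon$-greedy, large deviations

## 1 Introduction

We study the probability of misidentification of the GNA algorithm for fixed-budget best-arm identification (BAI). The target allocation of this algorithm depends on the variances and on the identity of the best arm. Kato (2024) argues that estimating both is free when the gaps are small. He also conjectures that the sample mean performs as well as the Adaptive Augmented Inverse Probability Weighting (A2IPW) estimator used in his algorithm.

The two unknowns behave differently. With budget $T$ and gap $\Delta$, a lasting error in a truncated variance estimate has probability $e^{-cT}$. A lasting error in the best arm has probability $e^{-cT\Delta^2}$, which is the scale of the final error itself. Hence the sample paths on which the algorithm favors wrong arms cannot be discarded. We determine their effect.

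The rest of this section gives the setting, earlier work, and our contributions. Section 2 states lower bounds on the probability of misidentification. Section 3 states matching upper bounds and their consequences, and Section 4 treats Bernoulli outcomes. All proofs are in the appendices.

### 1.1 Problem setting

There are $K\ge3$ arms, with distributions $P=(P_a)_{a\in[K]}$, means $\mu_a$, and a unique best arm $a^\star(P)$. Let $\Delta(P)$ be the difference between the two largest means. In round $t\in[T]$, the decision-maker allocates an arm $A_t$ and observes a fresh draw $Y_t$ from $P_{A_t}$. After round $T$, she returns an arm $\hat a^\pi_T$. The *leader* $\hat a_t$ is an arm with the largest sample mean before round $t$, with ties broken arbitrarily.

Put $S_b=(\sum_{a\ne b}\sigma_a^2)^{1/2}$. When arm $b$ is regarded as the best, GNA uses the probabilities
$$w^b_b=\frac{\sigma_b}{\sigma_b+S_b},\qquad w^b_a=\frac{\sigma_a^2}{S_b(\sigma_b+S_b)}\quad(a\neq b).\tag{1}$$
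If an oracle fixes $b=a^\star(P)$, the worst-case exponent per unit of $T\Delta^2$ is
$$V^*=\min_b\frac1{2(\sigma_b+S_b)^2}.$$
The algorithm uses $b=\hat a_t$ instead. Our question is what then replaces $V^*$.

### 1.2 Background and Related Work

For a common variance, (1) is the square-root rule of Dunnett (1955), with the best arm as the control. Exact exponents of non-adaptive allocations go back to Glynn and Juneja (2004). With three or more arms, no algorithm attains the best such exponent on every instance (Degenne, 2023; Goldberger, 2026).

Less is known about rules that insert running estimates into a target allocation.

- Komiyama, Tsuchiya and Honda (2022) note that rapid changes of the sample means may invalidate the non-adaptive exponent.
- Wu and Zhou (2018) show that untruncated variance estimates can destroy exponential decay. They also compute exact exponents for simplified two-armed rules.
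- Wang, Tzeng and Proutiere (2023) give one-sided large-deviation bounds for general adaptive rules.
- Li and Wan (2026), the closest recent work, characterize when tracking a target forces a zero exponent. They also show that tracking mixed with uniform exploration can improve on uniform allocation.

To our knowledge, no exact exponent has been computed for a rule that revises its allocation from the sample means in every round, with $K\ge3$.

We use $V^*$ only as the oracle benchmark for GNA, because it does not bound all algorithms. For three Gaussian arms, the elimination design of Imbens, Qin and Wager (2025, Corollary 1) with batch weights $(9/11,2/11)$ attains $1/(11\sigma^2)>V^*$.

Our proofs use the change of measure of Kaufmann, Cappé and Garivier (2016) and the polygonal approximation of Mogulskii (1976). Constraint (S2) in Appendix A plays the role of the stability conditions for processes with discontinuous statistics in Dupuis and Ellis (1997).

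### 1.3 Contributions of This Study

For a common variance, we obtain:

1. The exact worst-case small-gap exponent of $\varepsilon$-greedy allocation with sample means, for every number of arms and every exploration rate (Theorems 2.3 and 3.1).
2. The exact A2IPW exponent for three arms and for $s\le9/4$, with bounds in the remaining cases that agree as $s\to\infty$.
3. The exact values of $K$ for which GNA attains $V^*$ under each estimator (Theorem 3.2).
4. A two-thirds power rule that replaces the square-root rule (Theorem 3.3).

With unequal variances, we show that GNA can miss $V^*$ already at $K=3$ (Proposition 2.4).

**Table 1.** Results for a common variance. An exponent $V$ corresponds to a required budget proportional to $H=1/(2\sigma^2V)$. The constant $\gamma\approx1.49$ is defined in Section 3.2.

| | Oracle | Sample mean | A2IPW |
|---|---|---|---|
| GNA attains $V^*$ | always | iff $K\le5$ | iff $K\le6$ |
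| $H$ under GNA | $K+2\sqrt{K-1}$ | $K+(1+o(1))K^{3/4}/\gamma$ | $(4/3+o(1))K$ |
| $H$ at the best ratio | $K+2\sqrt{K-1}$ | $K+(3+o(1))(K/2\gamma)^{2/3}$ | at least $5K/4$ |

## 2 Worst-case Lower Bound

A lower bound on the probability of misidentification is an upper bound on its exponent.

### 2.1 Distribution Class

**Definition 2.1.** Fix $\mu_0$. The outcomes are either all Gaussian with fixed variances $\sigma_a^2$, or all Bernoulli. In the Bernoulli case, $\mu_0\in(0,1)$ and $\sigma_a^2:=\mu_0(1-\mu_0)$. Let $\mathcal P(\overline\Delta)$ be the set of such models with a unique best arm and all means within $\overline\Delta$ of $\mu_0$. The worst-case small-gap exponent of an algorithm $\pi$ is
$$V^\pi=\lim_{\overline\Delta\to0}\ \inf_{P\in\mathcal P(\overline\Delta)}\ \liminf_{T\to\infty}\ -\frac{\log\mathbb P_P(\hat a^\pi_T\ne a^\star(P))}{T\Delta(P)^2}.$$

All our results also hold with $\limsup_T$ in this definition.

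### 2.2 Algorithm Class

**Definition 2.2.** A *leader-based rule* is specified by positive probability vectors $w^1,\dots,w^K$. It allocates each arm once, and afterwards allocates arm $a$ with probability $\hat w_{a,t}=w_a^{\hat a_t}$. For GNA, we also allow $\hat w_{a,t}$ to be computed from (1) with sample variances. These are truncated to a compact subinterval of $(0,\infty)$ whose interior contains every $\sigma_a^2$.

We consider two estimation rules. The rule SM returns the arm with the largest sample mean. The rule A returns the arm with the largest A2IPW estimate (Kato et al., 2020),
$$\hat\mu^{\rm A}_a=\frac1T\sum_{t=1}^T\Big(\frac{\mathbb 1[A_t=a](Y_t-\hat\mu_{a,t})}{\hat w_{a,t}}+\hat\mu_{a,t}\Big).$$
Here $\hat\mu_{a,t}$ is the sample mean before round $t$, truncated to a compact interval with $\mu_0$ in its interior. In the first $K$ rounds we set $\hat w_{a,t}=1/K$ and $\hat\mu_{a,t}=0$.

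Except in Proposition 2.4, the variances share a common value $\sigma^2$. The *rule with ratio* $s\ge1$ has $w_b^b=s/(K-1+s)$ and $w_a^b=1/(K-1+s)$ for $a\ne b$. GNA is the case $s=\sqrt{K-1}$. We write
$$V^{\rm SM}=\frac{C^{\rm SM}}{2\sigma^2(K-1+s)},\qquad V^{\rm A}=\frac{C^{\rm A}}{2\sigma^2(K-1+s)}.$$
In this normalization, the oracle that always favors the true best arm has the value $s/(1+s)$.

### 2.3 Worst-case Lower Bound

For the sample mean, put $f_{K-1}=K-1+s$. For $k=K-2,\dots,1$, put
$$f_k=\max_{p\in\mathbb R}\min\{\phi_k(p),\psi_k(p)\},\qquad \phi_k(p)=k+s-\frac{(p-k-1)^2}{k+1/s},\quad \psi_k(p)=2p-\frac{p^2}{f_{k+1}}.\tag{2}$$
Each step requires solving at most one quadratic equation.

For the A2IPW estimator, put
$$\Lambda(\lambda)=2\lambda-\Big(1+\frac1s\Big)\lambda^2,\qquad \Pi_\delta(\lambda)=1-\frac1{s+2-\delta}-2\lambda+\frac{2\lambda^2}{\sqrt s}.$$
The function $\Lambda$ has its maximum $s/(1+s)$ at $\lambda=s/(1+s)$. At that point,
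$$(1+s)^2\,\Pi_\delta\Big(\frac s{1+s}\Big)=\frac{(1-\delta)(s+1)}{s+2-\delta}-(s-\sqrt s)^2.\tag{3}$$
For $\delta=0$, the right side is positive on $[1,2]$ and decreasing on $[2,\infty)$. Let $s_0\approx2.44$ be its zero. Define $\lambda_s=s/(1+s)$ if $s\le s_0$. If $s>s_0$, let $\lambda_s$ be the smaller root of $\Pi_0$, which lies in $(0,s/(1+s))$.

**Theorem 2.3 (Worst-case lower bound).** For all $K\ge3$ and $s\ge1$,
$$C^{\rm SM}\le1-\frac1{f_1},\qquad C^{\rm A}\le\Lambda(\lambda_s).$$
Both bounds hold already on models whose suboptimal arms have equal means.

**Proposition 2.4 (Unequal variances).** For GNA with three Gaussian arms and $(\sigma_1,\sigma_2,\sigma_3)=(1,\epsilon,\epsilon)$, we have $\limsup_{\epsilon\to0}V^{\rm A}/V^*\le3/4$.

The proofs are in Appendix C.

## 3 Worst-case Upper Bound and Exact Exponents

### 3.1 Worst-case Upper Bound

**Theorem 3.1 (Worst-case upper bound).** Let $K\ge3$ and $s\ge1$.

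(i) $C^{\rm SM}=1-1/f_1$. This equals the oracle value $s/(1+s)$ if and only if $s\le2$.

(ii) $C^{\rm A}=\Lambda(\lambda_s)$ if $K=3$ or $s\le9/4$.

(iii) In all cases, $C^{\rm A}\ge\dfrac{3s+2\sqrt s-1}{(1+2\sqrt s)^2}$.

The proof is in Appendices D and E.

### 3.2 Consequences for the GNA Algorithm

Exactly one sequence satisfies $\gamma_k=2\sqrt k-k/\gamma_{k+1}$ and $\sqrt k\le\gamma_k\le2\sqrt k$ for all $k\geq1$ (Lemma B.2). Put
$$\gamma=\gamma_1=2-\cfrac1{2\sqrt2-\cfrac2{2\sqrt3-\cdots}}\approx1.49.$$

**Theorem 3.2 (The cost of estimating the best arm).** For GNA with a common variance:

(i) $V^{\rm A}=V^*$ for $K\le6$, and $V^{\rm A}<V^*$ for $K\ge7$. As $K\to\infty$, $V^{\rm A}/V^*\to3/4$.

(ii) $V^{\rm SM}=V^*$ for $K\le5$, and $V^{\rm SM}<V^*$ for $K\ge6$. As $K\to\infty$, $1-V^{\rm SM}/V^*\sim1/(\gamma K^{1/4})$.

Thus, for a common variance that is known or estimated with truncation, the guarantee in Theorem 4.2 of Kato (2024) holds exactly when $K\le6$. The proof given there uses almost sure convergence of the allocation probabilities inside an exponential moment, which omits the paths with a wrong leader. The conjectured equivalence of the two estimators also fails. A2IPW is strictly better at $K=6$ and strictly worse for large $K$.

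**Theorem 3.3 (The two-thirds power rule).** Let $H(s)=1/(2\sigma^2V^{\rm SM})$, and let $s_K$ minimize $H$ over $s\ge1$. Then $s_K=\sqrt{K-1}$ for $K\le5$, while as $K\to\infty$,
$$s_K\sim\Big(\frac K{2\gamma}\Big)^{2/3},\qquad H(s_K)-K\sim3s_K.$$
With the A2IPW estimator, $1/(2\sigma^2V^{\rm A})\ge5K/4$ for every $s\geq1$.

The proofs are in Appendix F.

### 3.3 Intuitive Explanation

Under a fixed allocation, the likeliest error has two arms deviating at constant rates throughout the experiment. Under a leader-based rule, a challenger that takes the lead early is sampled heavily, which makes its deviation expensive. It can be cheaper for a third arm to hold the lead at a low level until the challenger overtakes it late. The same reasoning applies to the third arm. The likeliest error is therefore a relay of false leaders at rising levels, and (2) computes its cost.

The A2IPW estimator can err in a further way. Suppose that a challenger has low outcomes while it leads and high outcomes while it trails. Its sample mean then stays tied with that of a third arm. The high outcomes receive the larger inverse probability weights, so its A2IPW estimate rises although its sample mean does not. This mechanism causes the loss of one quarter.

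## 4 BAI with Bernoulli Bandits

Bernoulli arms have a common variance in the small-gap limit, so Theorems 3.1–3.3 apply to them. Consider the $\varepsilon$-greedy rule, which allocates a uniformly random arm with probability $\varepsilon$ and the leader otherwise. Its ratio is $s=1+K(1-\varepsilon)/\varepsilon$, and hence
$$V^{\rm SM}=\frac{\varepsilon\,(1-1/f_1)}{2K\mu_0(1-\mu_0)}.$$
Estimating the best arm is free exactly when $\varepsilon\ge K/(K+1)$. The best exploitation probability satisfies $1-\varepsilon\sim(2\gamma)^{-2/3}K^{-1/3}$.

Near the threshold, the loss is small. For GNA with ten arms, $f_1\approx3.774$, so $V^{\rm SM}/V^*\approx0.980$.

## 5 Conclusion

Small gaps remove the cost of estimating variances, but in general they do not remove the cost of estimating the best arm. We computed this cost exactly for sample means and found the numbers of arms for which it vanishes under GNA with either estimator. Two cases remain open. For $K\ge4$ and $s>9/4$, we have only two-sided bounds on the A2IPW exponent. For unequal variances, we have shown that a loss can occur but have not computed it in general.

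## References

- Degenne, R. (2023). On the existence of a complexity in fixed budget bandit identification. *COLT*.
- Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer.
- Dunnett, C. W. (1955). A multiple comparison procedure for comparing several treatments with a control. *JASA* 50.
- Dupuis, P. and Ellis, R. S. (1997). *A Weak Convergence Approach to the Theory of Large Deviations*. Wiley.
- Glynn, P. and Juneja, S. (2004). A large deviations perspective on ordinal optimization. *Winter Simulation Conference*.
- Goldberger, M. (2026). Fundamental limitations of fixed-budget best-arm identification. arXiv:2607.11635.
- Imbens, G., Qin, C. and Wager, S. (2025). Admissibility of completely randomized trials: a large-deviation approach. arXiv:2506.05329.
- Kato, M. (2024). Generalized Neyman allocation for locally minimax optimal best-arm identification. arXiv:2405.19317.
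- Kato, M., Ishihara, T., Honda, J. and Narita, Y. (2020). Efficient adaptive experimental design for average treatment effect estimation. arXiv:2002.05308.
- Kaufmann, E., Cappé, O. and Garivier, A. (2016). On the complexity of best-arm identification in multi-armed bandit models. *JMLR* 17.
- Komiyama, J., Tsuchiya, T. and Honda, J. (2022). Minimax optimal algorithms for fixed-budget best arm identification. *NeurIPS*.
- Li, Z. and Wan, Y. (2026). Large deviations in ranking and selection: limits and value of targeting rate-optimal sample allocations. arXiv:2611.41669.
- Mogulskii, A. A. (1976). Large deviations for trajectories of multi-dimensional random walks. *Theory Probab. Appl.* 21.
- Wang, P.-A., Tzeng, R.-C. and Proutiere, A. (2023). Best arm identification with fixed budget: a large deviation perspective. *NeurIPS*.
- Wu, D. and Zhou, E. (2018). Analyzing and provably improving fixed budget ranking and selection algorithms. arXiv:1811.12183.

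## A Reduction to a Deterministic Problem

### A.1 Scenarios

Fix $q>0$ and put $r_a^b=w_a^b/(q\sigma_a^2)$. For the rule with ratio $s$, we take $q=1/(\sigma^2(K-1+s))$, so that $r_a^a=s$ and $r_a^b=1$ for $b\ne a$.

Let arm 1 be the best. We measure time in units of $T$, and outcomes in units of $\Delta$ from the second largest mean. The means then become $\nu_1=1$ and $\nu_a\le0$ for $a\ne1$.

Consider measurable functions $\theta_b\ge0$ and $x_a^b$ on $[0,1]$, with $\sum_b\theta_b=1$. Here $\theta_b$ is the local fraction of rounds led by $b$. The *speed* $x_a^b$ is the average outcome of arm $a$ in those rounds. Define
$$\ell_a(t)=\int_0^t\theta_a,\qquad n_a(t)=\int_0^t\sum_b\theta_br_a^b,\qquad m_a(t)=\frac1{n_a(t)}\int_0^t\sum_b\theta_br_a^bx_a^b,$$
$$U_a(t)=\int_0^t\sum_b\theta_bx_a^b,\qquad J_a^\rho(t)=\int_0^t\sum_b\theta_br_a^b(x_a^b-\rho)^2.$$
The sample mean corresponds to $m_a$, and the A2IPW estimate to $U_a(1)$. Put $J_a=J_a^{\nu_a}(1)$, and call $J=\sum_aJ_a$ the *cost*. Let $z=\max_am_a$, and say that $a$ is *on top* when $m_a=z$. The quantity $\alpha_a=\theta_ar_a^a(x_a^a-m_a)/n_a$ is the part of $\dot m_a$ earned while $a$ leads.

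We call $(\theta,x)$ a *scenario* if $J<\infty$ and, almost everywhere,

- **(S1)** $\theta_a=0$ unless $a$ is on top;
- **(S2)** $\sum_a\alpha_a\le\dot z$.

A scenario *errs* for SM if $m_a(1)\ge m_1(1)$ for some $a\ne1$, and for A if $U_a(1)\ge U_1(1)$ for some $a\neq1$. It errs *strictly* if the inequality is strict.

Differentiating $n_a(m_a-\rho)^2$ gives
$$J_a^\rho(t)=n_a(t)(m_a(t)-\rho)^2+\int_0^t\kappa_a,\qquad \kappa_a=\sum_b\theta_br_a^b(x_a^b-m_a)^2.\tag{4}$$
The boundary term at $0$ vanishes by the Cauchy–Schwarz inequality.

**Lemma A.1.** Suppose that, for every $\nu$, every erring scenario with at most $K$ arms has $J\ge c$. Then $V\ge qc/2$.

**Lemma A.2.** Let $\nu=(1,0,\dots,0)$. Let the *control* $\xi_a^b(t,n)$ be bounded, and continuous apart from jumps at finitely many times. Suppose that every scenario with $x_a^b(t)=\xi_a^b(t,n_a(t))$ errs strictly and has $J\le c$. Then $V\le qc/2$.

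By a diagonal choice of $T$, it suffices to prove both bounds along sequences $(P,T)$ whose means tend to $\mu_0$ and which satisfy $T\Delta^2\to\infty$. Call a sequence of events *negligible* if $-(T\Delta^2)^{-1}\log\mathbb P_P\to\infty$. For any $\eta>0$, the first $K$ rounds change the sums below by more than $\eta T\Delta$ only on a negligible event, so we ignore those rounds.

### A.2 Randomization and nuisance estimates

Write $I_{a,t}=\mathbb 1[A_t=a]$. Let $\mathcal G_\eta$ be the event that, for all $a,b$ and $u\le T$,
$$\Big|\sum_{t\le u}\mathbb 1[\hat a_t=b](I_{a,t}-w_a^b)\Big|\le\eta T,\qquad \Big|\hat\mu^{\rm A}_a-\mu_a-\frac1T\sum_t\frac{I_{a,t}(Y_t-\mu_a)}{w_a^{\hat a_t}}\Big|\le\eta\Delta.$$
We show that its complement is negligible.

The variable $\epsilon_t=\max_a(|\hat\mu_{a,t}-\mu_a|+|\hat w_{a,t}-w_a^{\hat a_t}|)$ is bounded and predictable. The allocation probabilities are bounded below. Hence, outside an event of probability $e^{-cT}$, every arm has order $T$ observations after any fixed positive fraction of the rounds. Concentration of sample means and variances then shows that $\{\sum_t\epsilon_t^2>\delta T\}$ is negligible for each $\delta>0$. Together with Azuma's inequality, this handles the first condition.

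The expression in the second condition is the average of the martingale differences
$$\Big(1-\frac{I_{a,t}}{\hat w_{a,t}}\Big)(\hat\mu_{a,t}-\mu_a)+I_{a,t}(Y_t-\mu_a)\Big(\frac1{\hat w_{a,t}}-\frac1{w_a^{\hat a_t}}\Big).$$
These are conditionally sub-Gaussian with parameter $O(\epsilon_t)$. The probability that the second condition fails while $\sum_t\epsilon_t^2\le\delta T$ is therefore at most $2K\exp(-c\eta^2T\Delta^2/\delta)$, with $c$ independent of $\delta$. Since $\delta$ is arbitrary, the claim follows.

### A.3 Proof of Lemma A.1

For each pair $(a,b)$, take an independent i.i.d. sequence $Y_i^{ab}\sim P_a$. Reveal its next term whenever $a$ is allocated while $b$ leads. This does not change the law of the experiment. Put
$$W_a^b(u)=\frac1{T\Delta\sigma_a}\sum_{i\le uT}(Y_i^{ab}-\mu_a),\qquad u\in[0,1].$$
Fix $c'<c$ and $\eta>0$. Let $\mathcal C$ be the set of absolutely continuous paths starting at $0$ with $\sum_{a,b}\int_0^1(\dot W_a^b)^2\le qc'$. It is compact in the uniform norm.

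Divide $[0,1]$ into $N$ equal cells. At speed $T\Delta^2$, the vector of increments of $W$ over the cells has limiting log moment generating function $|\cdot|^2/(2N)$. By the Gärtner–Ellis upper bound (Dembo and Zeitouni, 1998, Theorem 2.3.6), the polygonal interpolation of $W$ lies outside $\mathcal C$ with probability at most $\exp(-(qc'/2-o(1))T\Delta^2)$.

By the sub-Gaussian maximal inequality, $W$ is farther than $\eta$ from its interpolation with probability $O(N)\exp(-\Omega(N\eta^2T\Delta^2))$. Take $N$ large. Then, outside an event of probability $\exp(-(qc'/2-o(1))T\Delta^2)$, the event $\mathcal G_\eta$ holds and $W$ is within $\eta$ of $\mathcal C$.

It remains to show that, for some $\eta$, these two properties eventually exclude an error. Otherwise, choose erring sample paths with both properties and $\eta\to0$. Along a subsequence, $W$ converges to an element of $\mathcal C$, the normalized leading times converge to Lipschitz functions $\ell_b$, and each $\nu_a$ converges in $[-\infty,1]$. An arm with $\nu_a=-\infty$ eventually neither leads at any positive time nor is returned, so we discard it.

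Put $\theta_b=\dot\ell_b$, and put $x_a^b=\nu_a+\sigma_a\dot W_a^b(w_a^b\ell_b)$ where $\theta_b>0$. A change of variables gives $J\le c'$. By $\mathcal G_\eta$, the sample means converge to $m_a$ locally uniformly on $(0,1]$, and the A2IPW estimates converge to $U_a(1)$. Hence the limit errs and satisfies (S1).

For (S2), note that in every round the change of the largest sample mean is at least the change of the leader's sample mean. If the leader $b$ has $N_b$ observations with mean $\tilde\mu_b$, the latter change is $I_{b,t}(Y_t-\tilde\mu_b)/(N_b+1)$. Sum this inequality over a time interval $[t,t']\subset(0,1]$. On that interval, the weights $T/(N_b+1)$ are monotone and converge uniformly. Summation by parts therefore lets us pass to the limit, which gives $z(t')-z(t)\ge\int_t^{t'}\sum_b\alpha_b$.

The limit is thus an erring scenario with $J<c$, a contradiction. ∎

### A.4 Proof of Lemma A.2

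Let $P$ have means $\mu_0+\Delta\nu_a$. Define a law $Q$ for the experiment as follows. When arm $a$ has $N_a$ observations and is allocated in round $t$ under leader $b$, draw its outcome from the same family with mean
$$\mu_0+\Delta\,\xi_a^b\big(t/T,\;N_a/(Tq\sigma_a^2)\big).$$
The chain rule gives
$$\mathrm{KL}(Q,\mathbb P_P)=(1+o(1))\,\Delta^2\,\mathbb E_Q\sum_t\frac{(\xi_{A_t}^{\hat a_t}-\nu_{A_t})^2}{2\sigma_{A_t}^2}=O(T\Delta^2).$$
By data processing, every event $\mathcal E$ satisfies
$$Q(\mathcal E)\log\frac1{\mathbb P_P(\mathcal E)}\le\mathrm{KL}(Q,\mathbb P_P)+\log2.\tag{5}$$
Hence $Q(\mathcal G_\eta)\to1$ for each $\eta$. By Doob's inequality, for each $(a,b)$ the partial sums of the outcomes, centered at their $Q$-means, are uniformly $o(T\Delta)$ in probability.

Let $\eta\to0$ slowly. We obtain events of $Q$-probability tending to one on which, as in Appendix A.3, every subsequential limit is a scenario using the control. Therefore $Q(\text{error})\to1$ and $\mathrm{KL}(Q,\mathbb P_P)\le(qc/2+o(1))T\Delta^2$. Applying (5) to the error event completes the proof. ∎

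## B Relays and the Recursion

A *relay* with $M\le K-1$ phases consists of times $1=t_1\ge\dots\ge t_M>t_{M+1}=0$, levels $g_1,\dots,g_M$, and numbers $d_1,\dots,d_M$. Phase $k$ is the interval $[t_{k+1},t_k]$, of length $u_k$, so phases are numbered backward in time. We require
$$d_M=0,\qquad t_{k+1}(g_k-g_{k+1})=u_kd_k\quad(k<M).\tag{6}$$
The speeds of the relay are $v_k=g_k+d_k$ and $v_k'=g_k+d_k/s$. Its *energy* is $\sum_ku_k(kv_k^2+sv_k'^2)$.

**Lemma B.1.** Every relay has energy at least $f_1g_1^2$. For each $g_1>0$, equality holds for some relay with all $g_k>0$ and $d_k\ge0$.

*Proof.* Clearly $f_k\le k+s$. Taking $p=k+1$ in (2) shows by downward induction that $f_k\ge k+1$.

We prove by downward induction that phases $k,\dots,M$ have energy at least $f_kt_kg_k^2$. By homogeneity, take $t_k=g_k=1$. If $k=M$, the energy is $k+s\geq f_k$. If $k<M$, then for every $p$,
$$kv_k^2+sv_k'^2\ge\phi_k(p)+2pd_k,\qquad f_{k+1}g_{k+1}^2\ge\psi_k(p)+2p(g_{k+1}-1).\tag{7}$$
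Add these with weights $u_k$ and $t_{k+1}$. The linear terms cancel by (6), which proves the bound.

For equality, note that $\phi_k$ peaks at $k+1$ and $\psi_k$ peaks at $f_{k+1}>k+1$. There are three cases.

- If $f_k=k+s$, take $M=k$.
- If $f_k=f_{k+1}$, take $u_k=d_k=0$.
- Otherwise $f_k=\phi_k(p)=\psi_k(p)$ for some $p\in(k+1,f_{k+1})$. Take $g_{k+1}=p/f_{k+1}$ and $d_k=(p-k-1)/(k+1/s)$, which give equality in (7). Then choose $t_{k+1}\in(0,1)$ to satisfy (6). ∎

**Lemma B.2.** We have $f_1=1+s$ if and only if $s\le2$. The sequence $(\gamma_k)$ exists and is unique, and $f_1/\sqrt s\to\gamma$ whenever $s\to\infty$ and $K\to\infty$.

*Proof.* For $k\le K-2$, we have $f_k=k+s$ if and only if $\psi_k(k+1)\ge k+s$. When $f_{k+1}$ takes its largest possible value $k+1+s$, this condition reads $k+1\ge s^2-s$. It holds for every $k$ if $s\le2$, and it fails for $k=1$ if $s>2$. A smaller $f_2$ only lowers $\psi_1$, so the first claim follows.

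Next, $f_k\ge\sqrt{ks}$ by downward induction. Indeed, let $p=\sqrt{ks}$. Then $\psi_k(p)\ge p$. If $p\ge k+1$, then $\phi_k(p)\ge k+s-(p-k)^2/k=2p$. If $p<k+1$, then $\phi_k(p)\ge k+s-(k+1-p)\ge p$.

Now fix $k$ and let $s,K\to\infty$. The condition $\phi_k(p)\ge0$ forces $p\le(1+o(1))\sqrt{ks}$, while $\phi_k((1-\epsilon)\sqrt{ks})$ is of order $s$ for fixed $\epsilon\in(0,1)$. Since $\psi_k$ increases on this range,
$$f_k/\sqrt s=2\sqrt k-k\sqrt s/f_{k+1}+o(1).$$
Thus every subsequential limit of $(f_k/\sqrt s)_k$ satisfies the conditions defining $(\gamma_k)$. Any two sequences satisfying them obey $|\gamma_k-\gamma_k'|\le\frac k{k+1}|\gamma_{k+1}-\gamma'_{k+1}|$. Iterating gives $|\gamma_k-\gamma'_k|\le k/\sqrt j$ for all $j>k$, so the sequences coincide. ∎

## C Proofs of Theorem 2.3 and Proposition 2.4

Throughout this appendix, $\nu=(1,0,\dots,0)$, and we apply Lemma A.2.

### C.1 The sample mean

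Take an optimal relay from Lemma B.1 with $g_1=1/f_1$. In phase $k$, let arm $k+1$ lead with speed $v_k'$, let arms $1,\dots,k$ have speed $v_k$, and let the other arms have speed $0$. Denote the resulting means by $h_a$. By (6),
$$n_a(t)\,(g_k-h_a(t))=(t_k-t)\,d_k\qquad\text{in phase }k,\text{ for }a\le k+1.$$
Among these arms, $k+1$ has the largest $n_a$ and hence the largest mean. The remaining arms have mean $0$ or at most $g_{k+1}$, so arm $k+1$ is on top. The cost is $1-2g_1+f_1g_1^2=1-1/f_1$.

To remove ties, add $\eta(t-t_{k+1})(t_k-t)$ to $h_{k+1}$ in phase $k$, and subtract $\eta$ from $h_1$. With these perturbed paths, use the control $\xi_a^b(t,n)=h_a(t)+n\dot h_a(t)/r_a^b$.

In any scenario with this control, $n_am_a$ and $n_ah_a$ have the same derivative, so $m_a=h_a$. By (S1), the leaders are then the intended ones. The scenario errs strictly, and its cost tends to $1-1/f_1$ as $\eta\to0$. ∎

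### C.2 The A2IPW estimator

The constant speeds $1/(1+s)$ for arm 1, $1/(1+s)+\eta$ for arm 2, and $0$ for the other arms give $C^{\rm A}\le s/(1+s)$. This settles the case $s\le s_0$.

For $s>s_0$, put $\lambda=\lambda_s$, $y=1/(s+2)$, and $\chi=(1-1/\sqrt s)^2$. We use a control with two stages, separated at a time $\tau$. Speeds that are not listed are $0$.

**First stage.** On $[0,\tau]$, set
$$\xi_3^b=y,\qquad \xi_1^b=y\,\mathbb 1[b\ne1],\qquad \xi_2^b=y+\lambda\big(1/r_2^b-1/\sqrt s\big).$$
Then $m_3=y$ and $n_1(m_1-y)=-r_1^1y\,\ell_1$. By (S1), $\ell_1$ cannot increase while it is positive, so $\ell_1=0$.

The function $Z=n_2(m_2-y)$ satisfies $\dot Z=\lambda(1-\dot n_2/\sqrt s)$. Where $Z>0$ we have $\dot n_2=s$, and where $Z<0$ we have $\dot n_2=1$. Hence $Z\dot Z\le0$, so $Z=0$. It follows that $\dot n_2=\sqrt s$ and $\theta_2=1/(1+\sqrt s)=1-\theta_3$.

Substitution now shows that $U_2-U_1$ grows at rate $\lambda\chi$. The cost grows at rate
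$$(1-y)^2+(s+1)y^2+\lambda^2\chi=\frac{s+1}{s+2}+\lambda^2\chi.$$

**Second stage.** On $(\tau,1]$, set $\xi_1^b=1-\lambda/r_1^b$ and $\xi_2^b=\lambda/r_2^b$. Since $\xi_1^b>y$, we have $m_1>y$, so only arms 1 and 2 lead. Under either leader, $1/r_1^b+1/r_2^b=1+1/s$. Thus $U_2-U_1$ changes at rate $\lambda(1+1/s)-1<0$, and the cost grows at rate $\lambda^2(1+1/s)$.

The quantity $J-2\lambda(U_2-U_1)$ therefore accumulates at rate $\Lambda(\lambda)+\Pi_0(\lambda)$ in the first stage and $\Lambda(\lambda)$ in the second. Here $\Pi_0(\lambda)=0$. Choose $\tau$ so that $U_2(1)-U_1(1)=\eta>0$. Then $J=\Lambda(\lambda_s)+2\lambda\eta$, and we let $\eta\to0$. ∎

### C.3 Proof of Proposition 2.4

Put $S=\sqrt{1+\epsilon^2}$, $q=1/(S(S+\epsilon))$, and $s=S/\epsilon$. For $b\in\{2,3\}$, we have $r_b^b=s$ and $r_a^b=1$ for $a\neq b$. As $\epsilon\to0$, we have $r_1^1\to1$, $r_2^1\to\infty$, $q\to1$, and $V^*\to1/2$.

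Use the control of Appendix C.2 with $\lambda=1/2$ and a fixed $\tau>1/2$. The analysis of the first stage is unchanged. In that stage, the rates of $U_2-U_1$ and of the cost tend to $1/2$ and $5/4$.

In the second stage, $\xi_1^b>y$ for small $\epsilon$, and $1/r_1^b+1/r_2^b\to1$ for $b\in\{1,2\}$. The two rates therefore tend to $-1/2$ and $1/4$. So the scenario errs strictly for small $\epsilon$, and $J\to1/4+\tau$. Let $\tau\downarrow1/2$. ∎

## D Proof of Theorem 3.1(i)

By Theorem 2.3 and Lemmas A.1 and B.2, it suffices to show that a scenario that errs for SM has $J\ge1-1/f_1$. Note that $n_a=t+(s-1)\ell_a$. Put $y=m_1(1)$. If $y\le0$, then (4) gives $J\ge1$, so assume $y>0$.

For $a\ne1$, let $\tau_a$ be the last time that $a$ is on top, or $0$ if there is none. Put $\tau_1=1$, and relabel the suboptimal arms so that $1=\tau_2\ge\tau_3\ge\cdots$. Put $t_k=\tau_{k+1}$. Let $M$ be the last index with $t_M>0$, and put $t_{M+1}=0$. Only arms $1,\dots,k+1$ can lead in the interior of phase $k=[t_{k+1},t_k]$.

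### Step 1: monotone paths

Define
$$g(t)=\Big(\min\big\{y,\ \min_{[t,1]}z\big\}\Big)_+,\qquad h_a(t)=\sup_{0<u\le t}\min\{m_a(u)_+,\,g(u)\}.$$
These functions are nondecreasing and absolutely continuous. They satisfy $0\le h_a\le g\le z_+$ and $h_1(1)=h_2(1)=g(1)=y$. Moreover, $h_a=g$ whenever $a$ is on top.

Two absolutely continuous functions have equal derivatives almost everywhere on the set where they agree. Hence, almost everywhere:

- if $\dot g>0$, then $g=z$ and $\dot g=\dot z$;
- if $\dot h_a>0$, then $h_a=m_a$ and $\dot h_a=\dot m_a$.

For the second statement, $\dot h_a>0$ implies $h_a=\min\{m_a,g\}$. If this minimum equals $g$, then $\dot g>0$, so $g=z\ge m_a$.

Put $\alpha_a'=\min\{\alpha_a,\dot h_a\}$ where $\dot h_a>0$, and $\alpha_a'=0$ elsewhere. Put $\beta_a'=\dot h_a-\alpha_a'$. Then $|\alpha_a'|\le|\alpha_a|$ and $|\beta_a'|\le|\dot m_a-\alpha_a|$.

An arm with $\theta_a=0$ has $\alpha'_a=0$, and an arm with $\theta_a>0$ has $\dot h_a=\dot g$. Thus all $\alpha'_a$ vanish where $\dot g=0$, and (S2) applies where $\dot g>0$. In both cases,
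$$\alpha_a'\le\dot g,\qquad\sum_a\alpha_a'\le\dot g.\tag{8}$$

Split the derivative of $n_ah_a$ into a leading part and a trailing part,
$$F_a=n_a\alpha_a'+s\theta_ah_a,\qquad G_a=n_a\beta_a'+(1-\theta_a)h_a.$$
With the convention $0/0=0$, put $e_a=F_a^2/(s\theta_a)+G_a^2/(1-\theta_a)$. The Cauchy–Schwarz inequality gives
$$\kappa_a\ge n_a^2\Big(\frac{\alpha_a^2}{s\theta_a}+\frac{(\dot m_a-\alpha_a)^2}{1-\theta_a}\Big).$$
Expanding the squares in $e_a$ therefore yields $e_a\le\kappa_a+\frac d{dt}(n_ah_a^2)$.

Let $E=\sum_a\int_0^{\tau_a}e_a$. For $a\ne1$ with $\tau_a>0$, we have $h_a(\tau_a)\le|m_a(\tau_a)-\nu_a|$. So (4) gives $\int_0^{\tau_a}e_a\le J_a$. Applying (4) to arm 1 as well, we obtain
$$J\ge n_1(1)(1-y)^2+E-n_1(1)y^2.\tag{9}$$

### Step 2: a linear bound on $E$

Take any numbers with $v_k\ge v_k'\ge0$ and $v_1\ge\dots\ge v_M$. In phase $k$, let all sums run over $a\le k+1$, and put
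$$N_k=t+(s-1)\sum_a\ell_a,\qquad D_k=\sum_an_a(g-h_a)\ge0.$$
Then $\dot N_k=s$ and $\sum_an_ah_a=(kt+N_k)g-D_k$. By (8),
$$\sum_aF_a\le N_k\dot g+sg=\frac d{dt}(N_kg).$$
Since $\sum_a\theta_a=1$ and $\sum_a(1-\theta_a)=k$, it follows that
$$\sum_ae_a+kv_k^2+sv_k'^2\ \ge\ 2v_k'\sum_aF_a+2v_k\sum_aG_a\ \ge\ 2\frac d{dt}\big[kv_k\,tg+v_k'N_kg-v_kD_k\big].$$

Write $g_k=g(t_k)$ and $u_k=t_k-t_{k+1}$. Over phase $k$, the function $tg$ increases by $X_k$, and $N_kg$ increases by at least $X_k'$, where
$$X_k=t_{k+1}(g_k-g_{k+1})+u_kg_k,\qquad X_k'=t_{k+1}(g_k-g_{k+1})+su_kg_k.$$

We have $D_1(1)=0$ and $D_M(0)=0$. For $k<M$, arm $k+2$ is on top at $t_{k+1}$, so $D_{k+1}(t_{k+1})=D_k(t_{k+1})$. Summed over the phases, the terms in $D_k$ thus contribute $2\sum_{k<M}(v_k-v_{k+1})D_k(t_{k+1})\ge0$. Hence
$$E\ge\sum_{k=1}^M\Big[2kv_kX_k+2v_k'X_k'-u_k(kv_k^2+sv_k'^2)\Big].\tag{10}$$

### Step 3: choice of the multipliers

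We take $v_k,v'_k$ to be the speeds of a relay $(g_k^\circ,d_k)$ with the same times $t_k$. Start from $g_M^\circ=1$ and $d_M=0$. For $k=M-1,\dots,1$, define $g_k^\circ$ by (6), and choose $d_k\ge0$ so that
$$kv_k+v_k'=(k+1)v_{k+1}+v_{k+1}'\,\frac{t_{k+2}+su_{k+1}}{t_{k+1}}.\tag{11}$$
This is possible because, as $d_k$ grows from $0$, the left side increases continuously from $(k+1)g^\circ_{k+1}\le(k+1)v_{k+1}$ to infinity. We have $v_k\ge v_k'\geq0$, so (11) gives $v_k\ge v_{k+1}$. Rescale the relay so that $g_1^\circ=y$.

Equation (11) says that the coefficient of $g_{k+1}$ in (10) vanishes. We may therefore evaluate (10) at the levels $g^\circ$. There $X_k=u_kv_k$ and $X_k'=su_kv_k'$, so the right side is the energy of the relay. Lemma B.1 gives $E\ge f_1y^2$.

### Step 4: conclusion

Put $n=n_1(1)\ge1$. Applying (4) to arms 1 and 2 gives $J\ge n(1-y)^2+y^2$. Combining this with (9), and writing $n'=\max\{1,f_1-n\}$, we obtain
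$$J\ge n(1-y)^2+n'y^2\ge\frac{nn'}{n+n'}\ge1-\frac1{n+n'}\ge1-\frac1{f_1}.$$
The third inequality uses $(n-1)(n'-1)\ge0$. ∎

## E Proof of Theorem 3.1(ii) and (iii)

We first bound the cost of letting a set of suboptimal arms lead.

**Lemma E.1.** Let $\bar s=\min\{s,2\}$. Let $\mathcal A,\mathcal B$ be disjoint sets of arms with $|\mathcal A|=k\ge1$ and $1\notin\mathcal B$. For all $\rho$ and $t$,
$$\sum_{a\in\mathcal A}J_a^\rho(t)+\sum_{a\in\mathcal B}J_a^{\nu_a}(t)\ge\frac{k\bar s}{k+\bar s}\,\rho_+^2L,\qquad L=\sum_{a\in\mathcal B}\ell_a(t).$$

*Proof.* We use induction on $|\mathcal B|$, and may assume $\rho,L>0$. Decrease $t$ to the last time at which some $j\in\mathcal B$ is on top. This leaves $L$ unchanged. Put $N=\sum_{a\in\mathcal A}n_a$ and $\rho'=(N\rho+n_j\nu_j)/(N+n_j)$. By (4),
$$\sum_{a\in\mathcal A}J_a^\rho+J_j^{\nu_j}-\sum_{a\in\mathcal A\cup\{j\}}J_a^{\rho'}=N(\rho-\rho')^2+n_j(\rho'-\nu_j)^2+2(\rho-\rho')\sum_{a\in\mathcal A}n_a(m_j-m_a).$$
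The last term is nonnegative.

Apply the induction hypothesis to $\mathcal A\cup\{j\}$, $\mathcal B\setminus\{j\}$, and $\rho'$. Its constant is at least $2\bar s/(2+\bar s)\ge\bar s-1$. So the left side of the lemma is at least
$$N(\rho-\rho')^2+\big[n_j+(\bar s-1)(L-\ell_j)\big](\rho'_+)^2\ \ge\ L\big[k(\rho-\rho')^2+\bar s(\rho'_+)^2\big].$$
Minimizing over $\rho'$ completes the proof. ∎

Now take a scenario that errs for A, and relabel so that $U_2(1)\ge U_1(1)$. Put $L=\sum_{a\ge3}\ell_a(1)$, and fix $\lambda\in(0,s/(1+s)]$. Define $\tilde J_1$ and $\tilde J_2$ like $J_1$ and $J_2$, but with the centers $1-\lambda/r_1^b$ and $\nu_2+\lambda/r_2^b$. Completing squares gives
$$J\ge J-2\lambda\big(U_2(1)-U_1(1)\big)=\Lambda(\lambda)+R,$$
where
$$R=\tilde J_1+\tilde J_2+\sum_{a\ge3}J_a-2\lambda\nu_2-\lambda^2\,\frac{s-1}s\,L.$$
By Lemma A.1 and Theorem 2.3, it suffices to prove $R\ge0$ for a suitable $\lambda$. This is clear if $L=0$.

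### E.1 Proof of (iii)

Put $\zeta=1/(1+2\sqrt s)$ and $\lambda=\sqrt s\,\zeta$. Then $1-\lambda-\zeta=\lambda$, and $\Lambda(\lambda)$ is the claimed bound. Let $\tau$ be the last time at which $m_1\le\zeta$, or $0$ if there is none. The Cauchy–Schwarz inequality on $[0,\tau]$ gives $\tilde J_1\ge\lambda^2\tau$.

Suppose that an arm $a\ge3$ is on top after $\tau$. At its last time on top, $m_a>\zeta$ and $n_a\ge s\ell_a(1)$. Hence $J_a\ge\lambda^2\ell_a(1)$ by (4). The other arms $a\geq3$ lead for a total time of at most $\tau$. Thus $\tilde J_1+\sum_{a\ge3}J_a\ge\lambda^2L$, and $R\ge0$. ∎

### E.2 Proof of (ii)

After the last time that an arm $j\ge3$ is on top, all contributions to $R$ are nonnegative. We may therefore stop at that time and rescale it to $1$; the error condition is not used again. All quantities below are evaluated at time $1$. Put
$$y=z(1)_+,\qquad n=s-(s-1)L\in[n_2,s].$$

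**Arms 1 and 2.** Since $m_1,m_2\le y$, the Cauchy–Schwarz inequality gives
$$\tilde J_1\ge(1-\lambda-y)_+^2,\qquad \tilde J_2\ge\frac{(\lambda+n_2\nu_2-n_2y)_+^2}{n_2}\ge\frac{(\lambda-ny)_+^2}n+2\lambda\nu_2.$$
The last step uses convexity in $\nu_2\le0$, followed by $n_2\le n$.

**The other arms.** We claim that
$$\sum_{a\ge3}J_a\ge(s+1-n-\delta)\,y^2,\tag{12}$$
with $\delta=0$ if $K=3$, and with $\delta=1/4$ if $s\le9/4$. For $K=3$, this follows from (4), because $n_3=s+1-n$.

Let $s\le9/4$ and $y>0$. By (4), $J_j\ge J_j^0=J_j^\rho+n_j(2\rho y-\rho^2)$ for every $\rho$. On this range of $s$, we have $\bar s/(1+\bar s)\ge(s-1)/2$. Apply Lemma E.1 with $\mathcal A=\{j\}$, with $\mathcal B$ the other arms $a\ge3$, and with $\rho=4y/3$. This gives
$$\sum_{a\ge3}J_a\ge\tfrac89y^2\big[n_j+(s-1)(L-\ell_j)\big]=\tfrac89(s+1-n)\,y^2.$$
Since $s+1-n\le9/4$, (12) follows.

**Minimization.** The bounds above give $R\ge\Gamma(n)$, where
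$$\Gamma(n)=(1-\lambda-y)_+^2+\frac{(\lambda-ny)_+^2}n+(s+1-n-\delta)y^2-\lambda^2\Big(1-\frac ns\Big).$$
If $ny\le\lambda$, the inequality $1/n+n/s\ge2/\sqrt s$ yields
$$\Gamma(n)\ge(1-\lambda-y)_+^2+(s+1-\delta)y^2-2\lambda y-\lambda^2+\frac{2\lambda^2}{\sqrt s}\ge\Pi_\delta(\lambda).$$
The second inequality holds because the middle expression is convex in $y$ and stationary at $y=1/(s+2-\delta)\le1-\lambda$.

For $n\ge\lambda/y$, the function $\Gamma$ is affine, and $\Gamma(s)\ge0$. Hence, in all cases, $R\ge\min\{0,\Pi_\delta(\lambda)\}$.

If $K=3$, take $\lambda=\lambda_s$, for which $\Pi_0(\lambda_s)\ge0$. If $s\le9/4$, take $\lambda=s/(1+s)=\lambda_s$. By (3), we then need
$$(s-\sqrt s)^2\le\frac34\cdot\frac{s+1}{s+7/4}.$$
On $[1,2]$, the left side is below $0.35$ and the right side is at least $6/11$. On $[2,9/4]$, the left side is at most $9/16$ and the right side is at least $3/5$. ∎

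## F Proofs of Theorems 3.2 and 3.3

*Proof of Theorem 3.2.* With $s=\sqrt{K-1}$, the exponent $V^*$ corresponds to the normalized value $s/(1+s)$.

For $K\le6$, we have $s\le\sqrt5<9/4$, so Theorem 3.1(ii) applies. At $s=\sqrt6$,
$$(s-\sqrt s)^2>0.782>0.776>\frac{s+1}{s+2}.$$
Hence $s>s_0$ for $K\ge7$, and $\Lambda(\lambda_s)<s/(1+s)$. As $s\to\infty$, we have $\lambda_s\to1/2$, so the bounds of Theorems 2.3 and 3.1(iii) both tend to $3/4$. This proves (i).

Part (ii) follows from Theorem 3.1(i) and Lemma B.2. ∎

*Proof of Theorem 3.3.* Since $f_1\le1+s$,
$$H(s)\ge(K-1+s)(1+1/s)\ge\big(1+\sqrt{K-1}\big)^2.$$
The second inequality is strict unless $s=\sqrt{K-1}$. At that value, the first is an equality when $K\le5$.

In general, $H(s)-K=s-1+(K-1+s)/(f_1-1)$. This is continuous in $s$ and tends to infinity with $s$, so a minimizer exists. By Lemma B.2, the choice $s=K^{2/3}$ gives $H(s)-K=O(K^{2/3})$. Hence $s_K=O(K^{2/3})$, and the bound $f_1\le1+s$ forces $s_K\to\infty$. For all sequences of ratios with these two properties, Lemma B.2 gives
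$$H(s)-K=(1+o(1))\Big(s+\frac K{\gamma\sqrt s}\Big).$$
The bracket is minimized at $s=(K/2\gamma)^{2/3}$, where it equals $3s$. Both asymptotic claims follow.

Finally, we show that $\Lambda(\lambda_s)\le4/5$. Otherwise $s>4$ and $\lambda_s>1-1/\sqrt5$, so $\Pi_0(\lambda_s)=0$ and $\lambda_s^2>3/10$. With $v=1/\sqrt s$, we then have
$$\Lambda(\lambda_s)=1-\frac1{s+2}-\lambda_s^2(1-v)^2\le1-\tfrac23v^2-\tfrac3{10}(1-v)^2\le\tfrac{23}{29}<\tfrac45,$$
a contradiction. Theorem 2.3 therefore gives $1/(2\sigma^2V^{\rm A})\ge\frac54(K-1+s)\ge\frac54K$. ∎
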